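\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{Clustering inference in any number of groups:\\ the sharp rate of simultaneous normal approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Significance clustering with the U-statistic $B_n$ scans exponentially many partitions of a sample, while the limit theorems for $B_n$ treat one partition at a time. We approximate the standardized $B_n$ by a Gaussian process \emph{simultaneously} over all partitions of $n$ observations of dimension $L\ge n$ into at most $K$ groups, with groups of size one allowed. For locally dependent coordinates and a distance kernel with ten moments, the largest error is at most of order $n\sqrt{(\log K)/L}$. For every distribution in this class, no coupling has a smaller order of error when $L\le cn^3$. Simultaneous normality therefore holds if and only if $n^2(\log K)/L\to0$, whereas the general approximation theorems require at least $n^3/L\to0$. We apply the result to the homogeneity test that treats the partitions as independent, and show that the dimension it needs to control the Type I error is proportional to $n$.
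\end{abstract}

\section{Introduction}

A clustering algorithm returns groups whether or not the population has any. To decide whether they are real, one must know how well the best of all partitions separates a homogeneous sample. The question is delicate for high dimension low sample size (HDLSS) data, where the distribution cannot be estimated in full. \citet{liu} and \citet{kimes} answer it by simulating from a Gaussian null model, and \citet{chenwitten} condition on the output of $k$-means for Gaussian data.

A nonparametric approach uses the statistic $B_n$ of \citet{pinheiro}, which contrasts distances between and within groups. \citet{cybis} test homogeneity by maximizing the standardized $B_n$ over partitions into two groups, and \citet{valk} admit a group of size one. \citet{bello} pass to three groups. Their main result, Theorem 2 of that paper, asserts asymptotic normality as the dimension $L$ grows, for a fixed sample size $n$ and one fixed partition into three groups with one singleton. Their test, however, uses about $3^n/6$ partitions at once, and is calibrated by the working assumption that these are independent.

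General theorems give joint approximations when $L\gg n^3$. This is the threshold at which a Wishart matrix becomes Gaussian in total variation \citep{jiangli,bder,bg}. In Wasserstein distance the rate is $\sqrt{n^3/L}$ \citep{nz,fk22}, and for squared Euclidean distances this bounds the simultaneous error of $B_n$ in the models of those papers. For $p$ sums of $L$ bounded independent terms, \citet{cckk} obtain the sharp rate $(\log p)^{3/2}/\sqrt L$ in Kolmogorov distance over rectangles. Here $\log p$ is at least of order $n$, so this again requires $L\gg n^3$. The results of \citet{caihu} on maxima of degenerate U-statistics need $\log p$ to be a small power of $n$. For Gaussian Wishart matrices, further transitions below $n^3$, including one at $n^2$, were described by \citet{cw}.

We determine the order of the simultaneous error. Let $T_\pi$ be the standardized $B_n$ of a partition $\pi$, and let $(Z_\pi)$ be the Gaussian process with the same covariance. Theorem \ref{th:upper} gives one coupling under which, for every $K$,
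\[
\E\max_{\pi\text{ with at most }K\text{ groups}}|T_\pi-Z_\pi|\le C\,n\sqrt{\frac{\log K}{L}} .
\]
Theorem \ref{th:lower} gives a matching lower bound, for $n\le L\le cn^3$, which holds for every coupling and every admissible distribution. For three groups the bound gains a factor $\sqrt n$ over $\sqrt{n^3/L}$, and the exact condition for simultaneous normality is $L\gg n^2$. Our assumptions on moments and dependence are stronger than those of \citet{bello}. Some strengthening is unavoidable, since their covariance conditions do not imply normality even for one partition.

Section \ref{sec:def} defines $B_n$ for any number of groups and singletons, Section \ref{sec:var} computes its variance, and Section \ref{sec:ass} states the assumptions. The upper and lower bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:test} treats the homogeneity test, and Section \ref{sec:disc} discusses what remains open.

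\section{Methods}

\subsection{The statistic $B_n$ for $K$ groups}\label{sec:def}

We work under the null hypothesis of homogeneity: $\X_i=(X_{i1},\dots,X_{iL})$, $i=1,\dots,n$, are i.i.d., and $n\ge3$. As in \citet{bello}, the kernel is an average over coordinates,
\[
\phi(\X_i,\X_j)=\frac1L\sum_{l=1}^L\phi^*(X_{il},X_{jl}).
\]
Let $\pi$ be a partition of $\{1,\dots,n\}$ into $K_\pi$ nonempty groups $G_g$ of sizes $n_g$. Write $\Pi_K$ for the set of partitions with $2\le K_\pi\le K$, and $\Pi=\Pi_{n-1}$. Let $U^{(g)}$ be the average of $\phi$ over pairs within $G_g$, and $U^{(g,g')}$ its average over $G_g\times G_{g'}$. Define
\[
B_n(\pi)=\sum_{g<g'}\frac{n_gn_{g'}}{n(n-1)}\,d_{gg'},\qquad
d_{gg'}=d_{g'g}=\begin{cases}
2U^{(g,g')}-U^{(g)}-U^{(g')},& n_g,n_{g'}>1,\\
2U^{(g,g')}-2U^{(g')},& n_g=1<n_{g'},\\
0,& n_g=n_{g'}=1.
\end{cases}
\]
Without singletons this is the statistic of \citet{pinheiro}. With three groups and one singleton it is that of \citet{bello}. Put $T_\pi=B_n(\pi)/\sqrt{\Var B_n(\pi)}$.

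\subsection{Variance of $B_n$ and the Gaussian process}\label{sec:var}

Let $S_0$ be the union of the singleton groups, let $s=|S_0|$, and let $K'=K_\pi-s\ge1$. Collecting terms gives $\binom n2B_n=\sum_{i<j}\eta_{ij}\phi(\X_i,\X_j)$, where
\begin{equation}\label{eq:eta}
\eta_{ij}=1-\one\{i,j\in S_0\}-\sum_{g:\,n_g>1}\lambda_g\one\{i,j\in G_g\},\qquad
\lambda_g=\frac{n+s-1}{n_g-1}\le\frac{4n}{n_g}.
\end{equation}
The row sum $r_i=\sum_{j\ne i}\eta_{ij}$ equals $n-s$ on $S_0$ and $-s$ elsewhere. In particular $\sum_{i<j}\eta_{ij}=0$.

Write the Hoeffding decomposition as $\phi(\X_i,\X_j)=\theta+\psi_1(\X_i)+\psi_1(\X_j)+\psi_2(\X_i,\X_j)$, and let $\tau_1^2$ and $\tau_2^2$ be the variances of $\psi_1$ and $\psi_2$. Then $\binom n2B_n$ has mean zero and variance
\[
v_\pi^2=\tau_1^2\,ns(n-s)+\tau_2^2\sum_{i<j}\eta_{ij}^2 .
\]
Regard a symmetric array $w=(w_{ij})$ as the vector $(w_{ij})_{i\le j}\in\R^N$, $N=n(n+1)/2$, and set
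\[
W_{ii}=\psi_1(\X_i)/\tau_1,\qquad W_{ij}=-\psi_2(\X_i,\X_j)/\tau_2\quad(i\ne j).
\]
The vector $W$ is centered with identity covariance. Moreover $T_\pi=\langle\ba_\pi,W\rangle$, where $\ba_\pi$ is the unit vector with diagonal entries $\tau_1r_i/v_\pi$ and off-diagonal entries $-\tau_2\eta_{ij}/v_\pi$. The Gaussian process with the same covariance is therefore
\[
Z_\pi=\langle\ba_\pi,Z\rangle,\qquad Z\sim N(0,I_N).
\]
Its law depends on the data distribution only through $\tau_1/\tau_2$. On partitions without singletons it does not depend on that distribution at all.

\subsection{Assumptions}\label{sec:ass}

We write $|\cdot|$ for Euclidean, Hilbert and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{itemize}
\item[(A1)] $\phi^*(x,y)=|\kappa(x)-\kappa(y)|^2$ for a measurable map $\kappa$ into a separable Hilbert space $\mathcal H$.
\item[(A2)] $X_{il}=f_l(\epsilon_{ik}:k\in N_l)$, where the $\epsilon_{ik}$ are independent, with laws not depending on $i$. Each set $N_l$ has at most $m$ elements, and each $k$ lies in at most $m$ of these sets.
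\item[(A3)] $\E\,\phi^*(X_{1l},X_{2l})^{10}\le M$ for all $l$, and $\tau_1^2,\tau_2^2\ge1/(ML)$.
\end{itemize}

Condition (A1) says that $\phi^*$ is of negative type \citep{schoenberg}. This is the property behind the inequality between mean distances on which $B_n$ is based. It covers $(x-y)^2$, $|x-y|$ and the mismatch indicator on a finite alphabet. Condition (A2) covers independent blocks of bounded size, finite moving averages and nonlinear local filters of independent noise, without stationarity. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $m$ and $M$.

Covariance bounds cannot take the place of (A2). Following a construction of \citet{janson}, let $X_{il}=\cos(U_i+lV_i)$ with all $U_i,V_i$ independent and uniform on $[0,2\pi]$. Take $\phi^*(x,y)=(x-y)^2-1$; the constant does not affect $B_n$. The coordinates are bounded and pairwise independent, and $\phi^*$ is centered with a nondegenerate first projection. So the mixed moments in Theorem 2 of \citet{bello} vanish, and its hypotheses hold. For fixed $n$, $\Var B_n$ is a positive multiple of $1/L$. But $\phi^*(X_{il},X_{jl})$ is a combination of four cosines whose arguments are arithmetic progressions in $l$, so its partial sums are almost surely bounded. Thus $B_n=O(1/L)$, and $T_\pi\to0$ almost surely.

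We record some consequences of (A1)--(A3). Put $x_{il}=\kappa(X_{il})-\E\kappa(X_{il})$ and $q_{il}=|x_{il}|^2-\E|x_{il}|^2$. Jensen's inequality gives $\E|x_{il}|^{20}\le M$. The coordinates $l$ split into at most $m^2$ classes, within each of which they are independent. Hence $\tau_1^2,\tau_2^2\le C/L$, and
\begin{equation}\label{eq:W}
W_{ii}=\frac{c_1}{\sqrt L}\sum_lq_{il},\qquad W_{ij}=\frac{c_2}{\sqrt L}\sum_l\langle x_{il},x_{jl}\rangle,\qquad c\le c_1,c_2\le C .
\end{equation}
A group with $2\le n_g\le n/2$ contributes at least $n^2/8$ to $\sum\eta_{ij}^2$, and there are at least $K'-1$ such groups. If $K'=1$, then $ns(n-s)\ge n(n-1)$. In all cases,
\begin{equation}\label{eq:v}
v_\pi\ge c\,\tau_2\,n\sqrt{K'} .
\end{equation}

\subsection{Simultaneous asymptotic normality}\label{sec:upper}

For $w\in\R^N$ let $P_iw=(w_{ij})_{j\le n}\in\R^n$ be its $i$-th row, and define the seminorm
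\[
\|w\|_\Pi=\max_{\pi\in\Pi}\frac{|\langle\ba_\pi,w\rangle|}{\sqrt{\log K_\pi}}\le 2|w| .
\]
Each coordinate of $\R^N$ lies in at most two rows, so
\begin{equation}\label{eq:two}
\Big|\sum_iP_i^\top u_i\Big|^2\le2\sum_i|u_i|^2\qquad(u_i\in\R^n).
\end{equation}
The proof of the main theorem uses two lemmas. The first bounds this seminorm for Gaussian vectors.

\begin{lemma}\label{le:gauss}
Let $V$ be a centered Gaussian vector in $\R^N$ with $\Var\langle w,V\rangle\le\sum_it_i^2|P_iw|^2$ for all $w$. Then $\E\|V\|_\Pi\le C\sqrt n\,\bar t$, where $\bar t=(n^{-1}\sum_it_i^4)^{1/4}$.
\end{lemma}

\begin{proof}
For a set $S$ of size $u$, the sum $V(S)=\sum_{i<j,\ i,j\in S}V_{ij}$ has variance at most $u\sum_{i\in S}t_i^2$. There are at most $(en/u)^u$ such sets. A union bound gives a random variable $\Xi$ with $\E\Xi\le C$ such that, for all nonempty $S$,
\[
|V(S)|\le\Xi\,|S|\Big(\log\frac{en}{|S|}\sum_{i\in S}t_i^2\Big)^{1/2}.
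\]
In particular $|V(S)|\le\Xi n^{3/2}\bar t$. Let $g(i)$ be the group of $i$. By \eqref{eq:eta}, \eqref{eq:v} and the Cauchy--Schwarz inequality,
\[
|\langle\ba_\pi,V\rangle|\le\Big(\sum_iV_{ii}^2\Big)^{1/2}+C\Xi\sqrt n\,\bar t+C\Xi\Big(\sum_it_i^2\log\frac{en}{n_{g(i)}}\Big)^{1/2}.
\]
The first term has mean at most $\sqrt n\,\bar t$. The function $\log^2$ is concave on $[e,\infty)$, and $\sum_i1/n_{g(i)}=K_\pi$. By Cauchy--Schwarz and Jensen, the last sum is therefore at most $n\bar t^{\,2}\log(eK_\pi)$.
\end{proof}

The second lemma compares a matrix of degenerate kernels with an $n\times n$ matrix $\Gamma$ of independent standard normal entries.

\begin{lemma}\label{le:matrix}
Let $\zeta_{ik}$, with $i\le n$, $n\ge2$, and $k$ in a finite set, be independent with laws not depending on $i$. Suppose that $h_k(\zeta_{1k},\zeta_{2k})$ has mean zero when either argument is fixed, and that
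\[
|h_k(x,y)|\le w_k\max\{e_k(x),e_k(y)\},\qquad w_k,e_k\ge0,\qquad\E\,e_k(\zeta_{1k})^5\le1 .
\]
Let $A_{ij}=\one\{i\ne j\}\sum_kh_k(\zeta_{ik},\zeta_{jk})$ and $\bar w=(\sum_kw_k^2)^{1/2}+\sqrt n\max_kw_k$. Then, for every seminorm $\mathsf N$ and an absolute constant $C$,
\[
\|\mathsf N(A)\|_4\le C\,\bar w\,\E\,\mathsf N(\Gamma).
\]
\end{lemma}

\begin{proof}
By the decoupling inequality \citep[Theorem 3.1.1]{dlpg}, $\|\mathsf N(A)\|_4$ is at most an absolute multiple of the same quantity with the second arguments taken from an independent copy $\tilde\zeta$. Symmetrize first in $\zeta$ and then in $\tilde\zeta$, with standard normal multipliers $g_{ik}$ and $\tilde g_{jk}$. It then suffices to treat the matrix with entries $\one\{i\ne j\}\sum_kg_{ik}\tilde g_{jk}h_k(\zeta_{ik},\tilde\zeta_{jk})$.

Split the terms according to whether $e_k(\zeta_{ik})\le e_k(\tilde\zeta_{jk})$. The two parts are treated alike, with rows and columns interchanged. So consider the entries
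\[
\sum_kg_{ik}\tilde g_{jk}c_{ijk},\qquad|c_{ijk}|\le v_{jk}:=w_ke_k(\tilde\zeta_{jk}).
\]
Given everything but $g$, the rows are independent Gaussian vectors with covariance at most $t^2I$, where $t=\max_i\|(\tilde g_{jk}c_{ijk})_{j,k}\|_\op$. Adding a conditionally independent centered Gaussian matrix produces $t\Gamma$. By Jensen's inequality and the equivalence of Gaussian moments, the seminorm has $L^4$ norm at most $C\|t\|_4\E\mathsf N(\Gamma)$.

Let $\sigma_1$ and $\sigma_2$ be the largest Euclidean norms of a row and of a column of $(v_{jk})$, and let $\sigma_*=\max v_{jk}$. By Theorem 3.1 of \citet{bvh}, a matrix with $n$ rows and independent centered normal entries of standard deviations at most $v_{jk}$ has expected operator norm at most $C(\sigma_1+\sigma_2+\sigma_*\sqrt{\log n})$. Each of the $n$ norms defining $t$ is $\sigma_*$-Lipschitz in $\tilde g$. By Gaussian concentration, the same bound holds for the $L^4$ norm of $t$ given $\zeta,\tilde\zeta$.

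Finally, bound a maximum by the largest mean plus the root of the sum of squared deviations. This gives
\[
\|\sigma_1^2\|_2+\|\sigma_2^2\|_2\le\sum_kw_k^2+n\max_kw_k^2+2\Big(n\sum_kw_k^4\Big)^{1/2}\le C\bar w^2 .
\]
Also $\|\sigma_*\|_5\le(n\sum_kw_k^5)^{1/5}\le n^{-1/10}\bar w$. Hence $\|t\|_4\le C\bar w$.
\end{proof}

We use Lemma \ref{le:matrix} with the operator norm, for which $\E\|\Gamma\|_\op\le2\sqrt n$. We also use it with $\mathsf N_\Pi(A)=\|\sum_iP_i^\top A_{i\cdot}\|_\Pi$, where $A_{i\cdot}$ is the $i$-th row of $A$. Lemma \ref{le:gauss} gives $\E\mathsf N_\Pi(\Gamma)\le C\sqrt n$, and \eqref{eq:two} gives $\mathsf N_\Pi(A)\le C|A|$. Let $W^\circ$ be the matrix $W$ with its diagonal set to zero; that diagonal has expected Euclidean norm at most $\sqrt n$. Applying Lemma \ref{le:matrix} to each class of coordinates in \eqref{eq:W}, and Lemma \ref{le:gauss} to $Z$, we get for $L\ge n$
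\begin{equation}\label{eq:size}
\E\|W^\circ\|_\op+\E\|W\|_\Pi+\E\|Z\|_\Pi\le C\sqrt n .
\end{equation}

\begin{theorem}\label{th:upper}
Assume (A1)--(A3) and $L\ge n\ge3$. The processes $(T_\pi)_{\pi\in\Pi}$ and $(Z_\pi)_{\pi\in\Pi}$ can be defined on one probability space so that
\[
\E\max_{\pi\in\Pi}\frac{|T_\pi-Z_\pi|}{\sqrt{\log K_\pi}}\le\frac{Cn}{\sqrt L}.
\]
In particular, $\E\max_{\pi\in\Pi_K}|T_\pi-Z_\pi|\le Cn\sqrt{(\log K)/L}$ for every $2\le K\le n-1$.
\end{theorem}

The proof interpolates between $W$ and $Z$. The use of a Stein kernel along such a path comes from \citet{lnp}. The use of exchangeability and Gaussian smoothing comes from \citet{bonis} and \citet{fk22,fk23}, and we resample one variable at a time as in \citet{chatterjee}. The gain over the Euclidean bounds arises because each resampling changes a single row. The Stein kernel is then a sum of $n\times n$ blocks, which we control in operator norm.

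\begin{proof}
Put $\delta=\sqrt{n/L}$. By Kantorovich--Rubinstein duality it suffices to show that
\begin{equation}\label{eq:goal}
|\E F(W)-\E F(Z)|\le C\sqrt n\,\delta
\end{equation}
whenever $|F(w)-F(w')|\le\|w-w'\|_\Pi$. After convolution with a narrow Gaussian density, we may assume that $F$ is smooth with bounded derivatives.

\medskip\noindent\emph{Step 1: resampling.}
At most $mL$ indices $k$ occur in (A2). Order them, and let
\[
x_{il}^k=\E[x_{il}\mid\epsilon_{ik'},\,k'\le k]-\E[x_{il}\mid\epsilon_{ik'},\,k'<k],
\]
so that $x_{il}=\sum_{k\in N_l}x_{il}^k$. Define $q_{il}^k$ in the same way. Let $D_{ik}\in\R^n$ have entries
\[
(D_{ik})_i=\frac{c_1}{\sqrt L}\sum_{l:\,k\in N_l}q_{il}^k,\qquad
(D_{ik})_j=\frac{c_2}{2\sqrt L}\sum_{l:\,k\in N_l}\langle x_{il}^k,x_{jl}\rangle\quad(j\ne i).
\]
Then $W=\sum_{i,k}P_i^\top D_{ik}$, and $D_{ik}$ integrates to zero in $\epsilon_{ik}$.

Take an independent copy $(\epsilon'_{ik})$ of the array. For given $(i,k)$, a prime denotes replacement of $\epsilon_{ik}$ by $\epsilon_{ik}'$, and \emph{the swap} is the exchange of these two variables. Put
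\[
y_{ik}=D_{ik}'-D_{ik},\qquad z_{ik}=P_i(W'-W).
\]
Then $W'=W+P_i^\top z_{ik}$, and the swap changes the signs of $y_{ik}$ and $z_{ik}$. Consequently
\begin{equation}\label{eq:stein}
W=-\sum_{i,k}P_i^\top\E[y_{ik}\mid\epsilon],\qquad
I=\E WW^\top=\frac12\sum_{i,k}P_i^\top\E[y_{ik}z_{ik}^\top]P_i .
\end{equation}

Let $\mathcal N_k$ be the union of the sets $N_l$ containing $k$, and let $\zeta_{ik}=((\epsilon_{ik'})_{k'\in\mathcal N_k},\epsilon'_{ik})$. The indices $k$ split into at most $m^4$ classes, within each of which the $\mathcal N_k$ are disjoint. Within a class all $\zeta_{ik}$ are independent. We always bound sums over $k$ one class at a time.

The $j$-th entries of $y_{ik}$ and $z_{ik}$ are functions of $(\zeta_{ik},\zeta_{jk})$. For $j\ne i$ they integrate to zero in $\zeta_{jk}$. Put
\[
b_{ik}=C(1+\tilde b_{ik}+\tilde b_{ik}'),\qquad\tilde b_{ik}=\sum_{l:\,k\in N_l}\big(|x_{il}|+|x_{il}^k|+|q_{il}^k|^{1/2}\big).
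\]
This is a function of $\zeta_{ik}$, invariant under the swap, with $\E b_{ik}^{20}\le C$. For all $j$, including $j=i$,
\begin{equation}\label{eq:env}
|(y_{ik})_j|,\ |(z_{ik})_j|\le b_{ik}b_{jk}/\sqrt L .
\end{equation}
Given $\zeta_{ik}$, the entries with $j\ne i$ are independent and centered. Hence
\begin{equation}\label{eq:marg}
\|\langle u,y_{ik}\rangle\|_4+\|\langle u,z_{ik}\rangle\|_4\le C|u|/\sqrt L\qquad(u\in\R^n).
\end{equation}

\medskip\noindent\emph{Step 2: interpolation.}
Let $C_0$ be a constant with $C_0\ge2\max_k\E b_{1k}^2$. If $\sqrt2C_0\delta\ge1$, then \eqref{eq:goal} follows from \eqref{eq:size}. Otherwise define $\vartheta_0\in(0,\pi/2)$ by $\sin\vartheta_0=\sqrt2C_0\delta$. For $\vartheta\in[\vartheta_0,\pi/2]$ put
\[
\sigma=\frac{\sin\vartheta}{\sqrt2},\qquad Y=W\cos\vartheta+\sigma Z_1,\qquad Y_\vartheta=Y+\sigma Z_2,
\]
where $Z_1,Z_2\sim N(0,I_N)$ are independent of each other and of everything else. Define the cutoffs
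\[
\Lambda^2=\frac\sigma\delta\in[C_0,1/\delta],\qquad\beta_k^2=\frac1n\sum_jb_{jk}^2,\qquad\chi_{ik}=\one\{b_{ik}\le\Lambda,\ \beta_k\le\Lambda\}.
\]
The swap preserves $\chi_{ik}$, and \eqref{eq:env} gives $|z_{ik}|\le\sigma$ when $\chi_{ik}=1$.

Let $f(x)=\E\nabla F(x+\sigma Z_2)$, $h_{ik}=P_i^\top z_{ik}\cos\vartheta$ and $H=\sum_{i,k}(1-\chi_{ik})P_i^\top y_{ik}$. By \eqref{eq:stein} and the swap,
\begin{equation}\label{eq:swap}
\E\langle W,f(Y)\rangle=-\E\langle H,f(Y)\rangle+\frac12\sum_{i,k}\E\,\chi_{ik}\langle P_i^\top y_{ik},f(Y+h_{ik})-f(Y)\rangle .
\end{equation}
Fix $(i,k)$ and omit these subscripts. The last inner product equals $\int_0^1g(Y+uh)\,du$, where $g(x)=\langle P_i^\top y,Df(x)h\rangle$. Let $p_u$ be the density of $N(W\cos\vartheta+uh,\sigma^2I)$, and put
\[
R(x)=\frac{2\int_0^1p_u(x)\,du}{p_0(x)+p_1(x)} .
\]
For fixed $x$, the swap exchanges $p_u(x)$ with $p_{1-u}(x)$, and it preserves $g(x)$, $R(x)$ and $\chi$. Therefore
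\begin{equation}\label{eq:R}
\E\,\chi\int_0^1g(Y+uh)\,du=\E\,\chi\int gR\,\frac{p_0+p_1}2\,dx=\E\,\chi\int gRp_0\,dx=\E\,\chi\,g(Y)R(Y).
\end{equation}
Write $R_{ik}=R(Y)$. With $\rho=|h|/\sigma$ and $\xi=\langle Z_1,h\rangle/\sigma-\rho^2/2$, direct calculation gives
\[
R_{ik}=\int_{-1/2}^{1/2}e^{(1/4-u^2)\rho^2/2}\,\frac{\cosh(u\xi)}{\cosh(\xi/2)}\,du,\qquad\text{so}\qquad 1-\frac{\xi^2}8\le R_{ik}\le e^{\rho^2/8}.
\]
Thus $R_{ik}$ is a function of $(Z_1,z_{ik})$ alone, and when $\chi_{ik}=1$,
\begin{equation}\label{eq:Rb}
0\le R_{ik}\le2,\qquad|R_{ik}-1|\le\big(\langle P_iZ_1,z_{ik}\rangle^2+|z_{ik}|^2\big)/\sigma^2 .
\end{equation}

Define
\[
A_i=\frac12\sum_k\big(\chi_{ik}R_{ik}y_{ik}z_{ik}^\top-\E y_{ik}z_{ik}^\top\big),\qquad\mathcal A=\sum_iP_i^\top A_iP_i .
\]
Gaussian integration by parts, together with \eqref{eq:stein}, \eqref{eq:swap} and \eqref{eq:R}, yields
\begin{align*}
\frac d{d\vartheta}\E F(Y_\vartheta)
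&=-\sin\vartheta\,\E\langle W,\nabla F(Y_\vartheta)\rangle+\sin\vartheta\cos\vartheta\,\E\tr\nabla^2F(Y_\vartheta)\\
&=\sin\vartheta\,\E\langle H,\nabla F(Y_\vartheta)\rangle-\sin\vartheta\cos\vartheta\,\E\langle\mathcal A,\nabla^2F(Y_\vartheta)\rangle\\
&=\sin\vartheta\,\E\langle H,\nabla F(Y_\vartheta)\rangle-\sqrt2\cos\vartheta\,\E\langle\mathcal AZ_2,\nabla F(Y_\vartheta)\rangle .
\end{align*}
Given $\mathcal A$, \eqref{eq:two} shows that Lemma \ref{le:gauss} applies to $\mathcal AZ_2$ with $t_i=\sqrt2\|A_i\|_\op$. Since $|\langle w,\nabla F\rangle|\le\|w\|_\Pi$,
\begin{equation}\label{eq:der}
\Big|\frac d{d\vartheta}\E F(Y_\vartheta)\Big|\le C\sigma\,\E\|H\|_\Pi+C\sqrt n\max_i\big\|\|A_i\|_\op\big\|_4 .
\end{equation}

\medskip\noindent\emph{Step 3: the blocks $A_i$.}
We show that
\begin{equation}\label{eq:A}
\big\|\|A_i\|_\op\big\|_4\le C(\delta+\delta^2/\sigma^2).
\end{equation}
Markov's inequality gives $\|1-\chi_{ik}\|_2\le C\Lambda^{-4}=C\delta^2/\sigma^2$. Together with \eqref{eq:marg} and \eqref{eq:Rb}, this bounds the $L^2$ norm of $\chi_{ik}R_{ik}-1$, given $Z_1$, by
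\[
C(\delta^2/\sigma^2)\big(1+|P_iZ_1|^2/n\big).
\]
For unit vectors $u,v$, apply H\"older's inequality and \eqref{eq:marg} to $(\chi_{ik}R_{ik}-1)\langle u,y_{ik}\rangle\langle v,z_{ik}\rangle$, and sum over $k$. The displayed bound then holds for $\|\E[A_i\mid Z_1]\|_\op$, and its $L^4$ norm is at most $C\delta^2/\sigma^2$.

It remains to treat $A_i-\E[A_i\mid Z_1]$. Given $Z_1$, the summands in one class are independent. By symmetrization, the contraction principle and \eqref{eq:Rb}, it suffices to bound
\[
\sum_k\varsigma_k\one\{b_{ik}\le\Lambda\}\,y_{ik}z_{ik}^\top,
\]
where the $\varsigma_k$ are independent random signs. By Khintchine's inequality and \eqref{eq:env}, each entry has $L^4$ norm at most $C/\sqrt L$. The at most $3n$ entries on the diagonal, in row $i$ or in column $i$ thus contribute at most $C\delta$, even in Frobenius norm.

For the other entries $(j,j')$, condition on $(\varsigma_k,\zeta_{ik})_k$. The $k$-th term is a kernel in $(\zeta_{jk},\zeta_{j'k})$, centered in each argument and bounded by $L^{-1}b_{ik}^2\one\{b_{ik}\le\Lambda\}\max(b_{jk}^2,b_{j'k}^2)$. Lemma \ref{le:matrix} applies with $w_k=CL^{-1}b_{ik}^2\one\{b_{ik}\le\Lambda\}$. Since $\sqrt n\Lambda^2\le\sqrt L$, we have $\|\bar w\|_4\le C/\sqrt L$. These entries also contribute at most $C\delta$, which proves \eqref{eq:A}.

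\medskip\noindent\emph{Step 4: the remainder $H$.}
We show that
\begin{equation}\label{eq:H}
\E\|H\|_\Pi\le C\sqrt n\,\Lambda^{-2}=C\sqrt n\,\delta/\sigma .
\end{equation}
We have $\|H\|_\Pi\le\mathsf N_\Pi(H_1)+\mathsf N_\Pi(H_2)$, where the $i$-th rows of $H_1$ and $H_2$ are
\[
\sum_k\one\{b_{ik}>\Lambda\}y_{ik}\qquad\text{and}\qquad\sum_k\one\{b_{ik}\le\Lambda<\beta_k\}y_{ik}.
\]
By the swap, every summand integrates to zero in $\zeta_{ik}$.

The off-diagonal terms of $H_1$ are centered in both arguments and bounded by $L^{-1/2}\Lambda^{-2}\max(b_{ik}^4,b_{jk}^4)$. Since $\E b_{ik}^{20}\le C$, Lemma \ref{le:matrix} applies with $\bar w\le C\Lambda^{-2}$. Each diagonal entry of $H_1$ has variance at most $C\Lambda^{-4}$. Hence $\E\mathsf N_\Pi(H_1)\le C\sqrt n\Lambda^{-2}$.

On $\{\beta_k>\Lambda\}$ we have $\beta_k^2\le2(\beta_k^2-\E\beta_k^2)$, because $\Lambda^2\ge C_0$. By independence within classes and \eqref{eq:env},
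\[
\E|H_2|^2\le\frac{Cn^2}L\sum_k\E\beta_k^4\one\{\beta_k>\Lambda\}\le\frac{Cn^2}{L\Lambda^4}\sum_k\E(\beta_k^2-\E\beta_k^2)^4\le\frac C{\Lambda^4}.
\]
The last step uses that $\beta_k^2$ is an average of $n$ independent variables. This proves \eqref{eq:H}.

\medskip\noindent\emph{Step 5: integration.}
By \eqref{eq:der}, \eqref{eq:A} and \eqref{eq:H},
\[
|\E F(Z)-\E F(Y_{\vartheta_0})|\le C\sqrt n\int_{\vartheta_0}^{\pi/2}\Big(\delta+\frac{\delta^2}{\sin^2\vartheta}\Big)d\vartheta\le C\sqrt n\,\delta .
\]
By \eqref{eq:size}, $|\E F(Y_{\vartheta_0})-\E F(W)|\le C\sqrt n\sin\vartheta_0\le C\sqrt n\,\delta$. This proves \eqref{eq:goal}.
\end{proof}

For fixed $n$ and one partition into three groups with a singleton, Theorem \ref{th:upper} gives the conclusion of Theorem 2 of \citet{bello}, with rate $L^{-1/2}$ in Wasserstein distance.

\subsection{Optimality of the rate}\label{sec:lower}

We distinguish $W$ from $Z$ by a sum over triangles, as \citet{bder} do for Wishart matrices. The additional task is to turn this difference into a difference at some partition. We do so with a discrepancy inequality in the spirit of \citet{egps}.

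Let $r=\lfloor n/6\rfloor$. Choose $3r$ disjoint pairs $a=(a^+,a^-)$ of observations, and divide them into families $I_1,I_2,I_3$ of $r$ pairs each. For $w\in\R^N$, define the symmetric $3r\times3r$ matrix $\tilde w$ by
\[
\tilde w_{ab}=\tfrac12\big(w_{a^+b^+}-w_{a^+b^-}-w_{a^-b^+}+w_{a^-b^-}\big)
\]
if $a$ and $b$ are in different families, and $\tilde w_{ab}=0$ otherwise. Let $\Pi_K^{=}$ be the set of partitions into exactly $K$ groups whose sizes differ by at most one.

\begin{lemma}\label{le:disc}
Let $n$ exceed a suitable absolute constant, and let $2\le K\le n^{1/4}$. Let $Q$ be a $3r\times3r$ matrix with $|Q_{ab}|\le r^{1/3}$ for all $a,b$, and $\sum_aQ_{ab}^2\le r$ for all $b$. Then, for every $w\in\R^N$,
\[
\sum_{a,b}|\tilde w_{ab}Q_{ab}|\le\frac{Cn^{3/2}}{\sqrt{\log K}}\max_{\pi\in\Pi_K^=}|\langle\ba_\pi,w\rangle| .
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to bound $S=\sum_{a\in I_1,b\in I_2}|\tilde w_{ab}Q_{ab}|$. Changing signs in $Q$, we may assume $\tilde w_{ab}Q_{ab}\ge0$. Put $k=16K$, $u=\lceil r/k\rceil$ and $\gamma=\sqrt{(\log K)/(2u)}$. For large $n$ we have $u\le2r/k$ and $\gamma|Q_{ab}|\le1$.

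\medskip\noindent\emph{One random block.}
Let $\omega$ be uniform among the vectors in $\{0,1,-1\}^{I_1}$ with exactly $u$ nonzero entries. For $b\in I_2$ put $\ell_b=\prod_a(1+\gamma Q_{ab}\omega_a)\ge0$. Given $\omega$, form a set $U\subset I_2$ by including each $b$ with probability $\min(1,\ell_b/k)$. Cut $U$ into $\nu=\max(1,\lceil|U|/u\rceil)$ pieces of size at most $u$. Given the support of $\omega$, each $\ell_b$ has mean one, so $\nu$ has conditional mean at most $2$. Define a probability measure $\mu$ on pairs $(\omega,V)$ by
\[
\mu(f)=\frac1{\E\nu}\,\E\sum_{\text{pieces }V}f(\omega,V).
\]
Then $\mu(\omega_a\ne0)\le2u/r\le4/k$ and $\mu(b\in V)\le1/k$.

Fix $a,b$ and condition on $\omega_a\ne0$. Write $\ell_b=(1+\gamma Q_{ab}\omega_a)\ell'$. The factor $\ell'$ has mean one and is independent of the sign $\omega_a$. Its second moment is the average of $\prod_{a'}(1+\gamma^2Q_{a'b}^2)$ over the subsets of $I_1\setminus\{a\}$ of size $u-1$. By Maclaurin's inequality this is at most $(1+2\gamma^2)^{u-1}\le K$. Hence $\ell'\one\{\ell'\le k/2\}$ has mean at least $1-2K/k\ge1/2$. Also
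\[
\frac12\Big[\min\Big(1,\frac{(1+\gamma|Q_{ab}|)\ell'}k\Big)-\min\Big(1,\frac{(1-\gamma|Q_{ab}|)\ell'}k\Big)\Big]\ge\frac{\gamma|Q_{ab}|}k\,\ell'\,\one\{\ell'\le k/2\}.
\]
Since $\Prob(\omega_a\ne0)\ge1/k$ and $\E\nu\le2$, it follows that
\begin{equation}\label{eq:block}
\tilde w_{ab}\,\mu\big(\omega_a\one\{b\in V\}\big)\ge\frac\gamma{4k^2}|\tilde w_{ab}Q_{ab}| .
\end{equation}
(Both sides vanish if $Q_{ab}=0$.)

\medskip\noindent\emph{Disjoint blocks.}
Draw $J=\lfloor K/2\rfloor$ independent pairs $(\omega^j,V^j)$ from $\mu$. Delete from each draw every index that occurs in an earlier draw. For given $a,b,j$, the event that neither $a$ nor $b$ occurs before draw $j$ is independent of that draw, and has probability at least $1-5J/k\ge1/2$. Let $Y_j=\sum\omega_a^j\tilde w_{ab}$, summed over the $a$ and $b$ retained in draw $j$. By \eqref{eq:block}, $\E\sum_jY_j\ge J\gamma S/(8k^2)$. We may therefore fix an outcome with
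\[
\sum_jY_j\ge c\sqrt{\frac{\log K}{Kn}}\;S .
\]
Replacing $\omega^j$ by $-\omega^j$ where necessary, we may also assume that all $Y_j\ge0$.

\medskip\noindent\emph{Four partitions.}
For $\varsigma,\varsigma'\in\{1,-1\}$, build $\pi(\varsigma,\varsigma')$ as follows. For each $a$ retained in draw $j$, put $a^+$ in $G_{2j-1}$ and $a^-$ in $G_{2j}$ if $\varsigma\omega_a^j=1$, and the reverse otherwise. For each retained $b\in V^j$, do the same according to whether $\varsigma'=1$. Each group now has at most $2u\le\lfloor n/K\rfloor$ members. Place the remaining observations, in the same way for all four partitions, so as to obtain elements of $\Pi_K^=$.

These partitions have the same group sizes and no singletons. They satisfy $\lambda_g\ge K$ and $|\eta|^2:=\sum_{i<j}\eta_{ij}^2\le2Kn^2$. In the following alternating sum, every term that does not depend on both signs cancels:
\[
\sum_{\varsigma,\varsigma'}\varsigma\varsigma'\langle\ba_{\pi(\varsigma,\varsigma')},w\rangle=\frac2{|\eta|}\sum_j(\lambda_{2j-1}+\lambda_{2j})Y_j\ge c\,\frac{\sqrt{\log K}}{n^{3/2}}\,S .
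\]
One of the four terms is at least a quarter of the sum.
\end{proof}

\begin{theorem}\label{th:lower}
Assume (A1)--(A3). There is $c>0$, depending only on $m$ and $M$, such that for $n\le L\le cn^3$ and $2\le K\le n-1$, every coupling of $(T_\pi)$ and $(Z_\pi)$ satisfies
\[
\Prob\Big(\max_{\pi\in\Pi_K}|T_\pi-Z_\pi|\ge c\,n\sqrt{\frac{\log K}L}\Big)\ge\frac12 .
\]
If $K\le n^{1/4}$, the maximum may be restricted to $\Pi_K^=$.
\end{theorem}

\begin{proof}
A small $c$ forces $n$ to be large. Replacing $K$ by $\min(K,\lfloor n^{1/4}\rfloor)$ changes $\log K$ by a bounded factor, so it suffices to prove the last statement. Any coupling of the processes extends to a coupling of $W$ and $Z$, by sampling each vector from its conditional law given its process. Put $\Delta=\max_{\pi\in\Pi_K^=}|T_\pi-Z_\pi|$.

Let $x_i=(x_{il})_l\in\mathcal H^L$, with covariance operator $\Sigma$. The vectors $\xi_a=(x_{a^+}-x_{a^-})/\sqrt2$ are i.i.d.\ with the same covariance. For $a,b$ in different families, $\tilde W_{ab}=\langle\xi_a,\xi_b\rangle/(\tr\Sigma^2)^{1/2}$. The Marcinkiewicz--Zygmund inequality, applied to each class of coordinates, gives $\|\langle\xi_a,v\rangle\|_{16}\le C|v|$ for fixed $v$. Also $\||\xi_a|\|_{16}\le C\sqrt L$. Thus
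\[
\|\Sigma\|_\op\le C,\qquad\tr\Sigma\le CL,\qquad\tr\Sigma^2=L^2\tau_2^2/4\ge cL .
\]
For $d$ in the third family, put $m_{ab}=\E[\tilde W_{ad}\tilde W_{db}\mid\xi_a,\xi_b]=\langle\xi_a,\Sigma\xi_b\rangle/\tr\Sigma^2$. Then
\begin{equation}\label{eq:mom}
\|\tilde W_{ab}\|_{16}\le C,\qquad\|m_{ab}\|_{16}\le C/\sqrt L .
\end{equation}

We have $\tr\tilde W^3=6\sum\tilde W_{ab}\tilde W_{bd}\tilde W_{da}$, summed over $I_1\times I_2\times I_3$. Since $(\tr\Sigma^2)^2\le\tr\Sigma\,\tr\Sigma^3$,
\[
\E\tr\tilde W^3=\frac{6r^3\tr\Sigma^3}{(\tr\Sigma^2)^{3/2}}\ge\frac{6r^3(\tr\Sigma^2)^{1/2}}{\tr\Sigma}\ge\frac{cn^3}{\sqrt L}.
\]
Each triangle has bounded variance, and disjoint triangles are independent. If two triangles share one or two vertices, their covariance is the variance of the conditional mean given those vertices. It is at most $\E(\tilde W_{ab}m_{ab})^2\le C/L$. So $\Var\tr\tilde W^3\le C(n^3+n^5/L)$. On the other hand, $\tr\tilde Z^3$ has mean zero and variance $36r^3$. By Chebyshev's inequality,
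\begin{equation}\label{eq:gap}
\tr\tilde W^3-\tr\tilde Z^3\ge cn^3/\sqrt L
\end{equation}
except with probability $C(L/n^3+1/n)$.

By \eqref{eq:size} and its Gaussian counterpart, there is a constant $C_1\ge1$ such that $\|\tilde W\|_\op,\|\tilde Z\|_\op\le C_1\sqrt r$ with probability at least $0.9$. Consider the four matrices
\[
\tilde W,\qquad\tilde Z,\qquad\tilde W^2/\sqrt r,\qquad\tilde Z^2/\sqrt r,
\]
with their entries within a family set to zero. Given $\xi_a,\xi_b$, the entry $(\tilde W^2)_{ab}$ is a sum of $r$ independent terms with mean $m_{ab}$. By \eqref{eq:mom} its $L^8$ norm is at most $C(\sqrt r+r/\sqrt L)\le C\sqrt r$, and the same bound holds for $\tilde Z^2$. All entries of the four matrices are therefore at most $r^{1/3}$ in absolute value, except with probability $Cr^{-2/3}$.

If the constant in $L\le cn^3$ is small enough, these events and \eqref{eq:gap} hold together with probability at least $1/2$. On their intersection each of the four matrices, divided by $C_1^2$, is an admissible $Q$ in Lemma \ref{le:disc}, because a column norm is at most the operator norm. With $D=\tilde W-\tilde Z$,
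\begin{gather*}
\tr\tilde W^3-\tr\tilde Z^3=\tfrac32\tr\big(D(\tilde W^2+\tilde Z^2)\big)-\tfrac12\tr D^3,\\
|\tr D^3|\le\|D\|_\op|D|^2\le2C_1\sqrt r\sum_{a,b}|D_{ab}|\big(|\tilde W_{ab}|+|\tilde Z_{ab}|\big).
\end{gather*}
Lemma \ref{le:disc}, with $w=W-Z$, now bounds the left side of \eqref{eq:gap} by $Cn^2\Delta/\sqrt{\log K}$. Hence $\Delta\ge cn\sqrt{(\log K)/L}$.
\end{proof}

Some restriction such as $L\le cn^3$ is needed for a lower bound in probability. For standard normal data, squared Euclidean distance and $L\gg n^3$, one can arrange $W=Z$ with probability tending to one \citep{jiangli,bder}. The restriction does not affect the threshold.

\begin{corollary}\label{co:iff}
Consider a sequence of models satisfying (A1)--(A3) with fixed $m$ and $M$, in which $2\le K<n\le L$ and $L\to\infty$. There are couplings with $\max_{\pi\in\Pi_K}|T_\pi-Z_\pi|\to0$ in probability if and only if $n^2(\log K)/L\to0$.
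\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{th:upper}. Suppose that $n^2(\log K)/L\ge\varepsilon>0$ along a subsequence. Along it $n\to\infty$, and eventually $L\le\varepsilon^{-1}n^2\log n\le cn^3$. Theorem \ref{th:lower} then applies.
\end{proof}

\section{Homogeneity test for $K$ groups}\label{sec:test}

Fix $K\ge2$. Let $\mathcal P\supset\Pi_K^=$ be a family of partitions into exactly $K$ groups, and let $T^*=\max_{\pi\in\mathcal P}T_\pi$. The tests of \citet{cybis}, \citet{valk} and \citet{bello} reject homogeneity when $T^*>t_n$. Here $t_n$ solves $\Phi(t_n)^{n^*}=1-\alpha$, where $n^*$ counts the partitions, or is the Gumbel approximation to this solution. In both cases
\begin{equation}\label{eq:crit}
t_n\sim\sqrt{2n\log K}.
\end{equation}
The error in Theorem \ref{th:upper} is a small fraction of $t_n$ as soon as $L/n$ is a large constant. This allows us to analyze the test without treating the partitions as independent.

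\begin{theorem}\label{th:test}
Let $K$ be fixed, let $n\to\infty$, and let $t_n$ satisfy \eqref{eq:crit}.
\begin{itemize}
\item[(a)] Under (A1)--(A3), there is $C^*=C^*(m,M,K)$ such that $\Prob(T^*>t_n)\to0$ whenever $L\ge C^*n$.
\item[(b)] For independent standard normal coordinates and $\phi^*(x,y)=(x-y)^2$, there is $c^*=c^*(K)>0$ such that $\Prob(T^*>t_n)\to1$ whenever $L\le c^*n$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof constants may also depend on $K$.

(a) We first show that, for large $n$,
\begin{equation}\label{eq:gmax}
\E\max_{\pi\in\mathcal P}Z_\pi\le(1-c)\sqrt{2n\log K}.
\end{equation}
Represent partitions by labelings in $\{1,\dots,K\}^n$. Call a labeling regular if every label occurs at least $n/(2K)$ times. By Hoeffding's inequality, at most $K^{n+1}e^{-n/(2K^2)}$ labelings are not regular. Suppose that two regular labelings differ in at most $2\varepsilon n$ places. Their coefficients \eqref{eq:eta} are bounded, and differ by at most $C\varepsilon$ outside a set of $2\varepsilon n^2$ pairs. By \eqref{eq:v}, $|\ba_\pi-\ba_{\pi'}|^2\le C\varepsilon$.

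A Hamming ball of radius $\varepsilon n$ has $e^{n(h+o(1))}$ points, where $h\ge\varepsilon\log(1/\varepsilon)$ and $h\to0$ with $\varepsilon$. Take $\varepsilon$ so small that $h<1/(2K^2)$. A random choice of centers shows that $K^ne^{-n(h+o(1))}$ balls cover all labelings. Make one cell from the regular labelings in each ball, and one cell from each remaining labeling that uses all $K$ labels. There are still at most $K^ne^{-n(h+o(1))}$ cells.

Subtracting one member of a cell shows that the maximum of $Z_\pi$ over that cell has mean at most $\sqrt{2C\varepsilon n(h+o(1))}$. This maximum is a $1$-Lipschitz function of $Z$. Gaussian concentration and the maximal inequality over cells give
\[
\E\max_{\pi\in\mathcal P}Z_\pi\le\sqrt{2n}\Big(\sqrt{\log K-h}+\sqrt{C\varepsilon h}+o(1)\Big).
\]
Since $\sqrt{\varepsilon h}\le h/\sqrt{\log(1/\varepsilon)}$, a small fixed $\varepsilon$ gives \eqref{eq:gmax}. By Theorem \ref{th:upper}, $\E T^*\le(1-c/2)\sqrt{2n\log K}$ if $C^*$ is large.

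By Chebyshev's inequality it remains to show that $\Var T^*=o(n)$. Let $\hat\pi$ attain the maximum, and let $z_{ik}$ be as in the proof of Theorem \ref{th:upper}. The Efron--Stein inequality gives
\[
\Var T^*\le\E\sum_{i,k}\langle P_i\ba_{\hat\pi},z_{ik}\rangle^2\le2\,\E\max_i\Big\|\sum_kz_{ik}z_{ik}^\top\Big\|_\op .
\]
By \eqref{eq:marg}, the mean of $\sum_kz_{ik}z_{ik}^\top$ has bounded operator norm. By \eqref{eq:env} and independence within classes, each centered entry has $L^4$ norm at most $C/\sqrt L$. The Frobenius norm of the centered matrix thus has $L^4$ norm at most $Cn/\sqrt L\le C\sqrt n$. The maximum over $i$ costs a factor $n^{1/4}$, so $\Var T^*\le Cn^{3/4}$.

(b) Sort the observations by their first coordinate, and let $\pi\in\Pi_K^=$ consist of $K$ consecutive blocks. Then
\[
T_\pi=\frac1{\sqrt L}\sum_lT_{\pi,l},\qquad T_{\pi,l}=-\frac1{|\eta|}\sum_{i<j}\eta_{ij}X_{il}X_{jl}.
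\]
Given the first coordinates, the $T_{\pi,l}$ with $l\ge2$ are independent with mean zero and variance one. Let $\mu_g$ be the mean of a standard normal variable conditioned on the $g$-th of $K$ equiprobable intervals. By \eqref{eq:eta} and the law of large numbers, $|\eta|T_{\pi,1}/n^2\to\sum_g\mu_g^2/(2K)>0$ in probability. Hence $T^*\ge cn/\sqrt L-O_\Prob(1)$ with probability tending to one. This exceeds $2t_n$ if $c^*$ is small.
\end{proof}

Both parts have a fixed multiplicative margin. They therefore remain true when the variances are replaced by estimators whose ratios to the true values tend to one in probability, uniformly over $\mathcal P$.

\section{Discussion}\label{sec:disc}

The normal limit for one partition into three groups extends to a single Gaussian approximation for all partitions, with any number of groups and singletons and with growing sample size. Its error has the exact order $n\sqrt{(\log K)/L}$ throughout $n\le L\le cn^3$. The lower bound holds for each distribution satisfying (A1)--(A3), so the threshold $L\gg n^2\log K$ does not improve for Gaussian or bounded data.

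Control of the Type I error needs much less than simultaneous normality. \citet{bello} report from simulations that control deteriorates once $L$ falls below about $10n$. Theorem \ref{th:test} shows that a rule linear in $n$ has the right form, although it does not identify the constant. It also shows that the independence calibration is asymptotically conservative when $L/n$ is large.

We have not tried to minimize the number of moments in (A3), and (A2) excludes dependence of infinite range. We have not analyzed the resampling estimator of the variance used in the earlier papers. Finally, a coupling compares the quantiles of $T^*$ and $\max_\pi Z_\pi$ only up to a small shift. The threshold for approximating $T^*$ in Kolmogorov distance is a separate question, which Corollary \ref{co:iff} does not answer.

\end{document}
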